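# Coverage Games for Testing Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a node coverage game, a tester tries to visit as many nodes of a graph as possible, while a nondeterministic *software under test* (*SUT*) tries to prevent this. On finite graphs, deciding whether the SUT can keep the coverage within a given bound is NP-complete. We determine the complexity for recursive control-flow graphs, whose procedures have no return values or global variables. If the tester can force a return from every node, the problem is PSPACE-complete, and an optimal test of a program with $n$ nodes needs recursion depth at most $2n^5$. The PSPACE bound extends to all monotone coverage criteria, including criteria that depend on the order of events. Without the assumption on returns, the problem is 2EXPTIME-complete and optimal tests may need doubly exponential depth. A single abort node is enough for both lower bounds. Finally, if the tester may restart the SUT, the problem is again NP-complete.

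## 1 Introduction

Statement coverage is a standard measure of how thoroughly a program has been tested. When the program is nondeterministic, the coverage of a test depends on responses that the tester does not control. Wang, Wu, Schewe, and Huang [13] model this situation as a *node coverage game* (*NC-game*) on a finite graph. The tester (he) maximizes the number of visited nodes, and the SUT (she) minimizes it. The value of the game is the *maximal coverage guarantee* (*MCG*). They prove that deciding whether the MCG is at most a given number is NP-complete, and conclude that coverage analysis can avoid PSPACE complexity.

Programs, however, have procedures. A procedure returns to the place from which it was called, and a statement counts once, however many calls execute it. The arena is therefore the infinite graph of call stacks. Adding the set of covered nodes to the control state gives a pushdown game of exponential size, which can be solved in doubly exponential time.

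Two questions arise. Is this cost necessary? And how deep must a tester drive the recursion to obtain all the coverage that he can guarantee? Both answers depend on whether he can make calls return. We call a program *returning* if he can force a return from each of its nodes. This property can be checked in polynomial time.

Our contributions, all for programs without return values or global variables, are as follows.

- For returning programs, the MCG decision problem is PSPACE-complete, and recursion depth $2n^5$ suffices to attain the MCG. The PSPACE bound holds for every monotone coverage criterion. It also holds for arbitrary programs if tests are required to end by a normal return.
- In general, the problem is 2EXPTIME-complete, and doubly exponential depth may be necessary. This holds even if the only obstacle to returning is a single abort node.
- With restarts, the problem is NP-complete for all programs, and an optimal tester needs only polynomial time per move.

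Section 2 reviews related work, and Section 3 defines recursive game graphs. Section 4 introduces their coverage games. Section 5 states the results and explains the arguments. Complete proofs are in Appendix A.

## 2 Related work

The closest work is [13]. Its NP bound rests on *log-consistent* strategies, in which the SUT repeats her earlier choice whenever a node recurs. With procedures, such strategies need not be optimal (Section 4).

Chatterjee, de Alfaro, and Majumdar [5] show that proposition coverage games on finite graphs are PSPACE-complete, and coNP-complete for the tester when the system can be reset. Visiting each of several target sets is known as generalized reachability. On finite graphs it is PSPACE-complete, and polynomial for singleton targets [8]. Bose et al. [2] also study its optimization variants. Our PSPACE bound extends that of [5] to returning recursive programs.

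Recursive game graphs were studied by Alur, La Torre, and Madhusudan [1]. We use their single-exit form, with strategies that see the whole history. Equivalently, our arenas are pushdown systems without control states. For one reachability objective, these games are solved in polynomial time by fixed points like those in [3]. General pushdown games are EXPTIME-complete [12]. Thus recursion with one target is easy, and many singleton targets without calls are easy. We show that their combination is 2EXPTIME-complete.

Context-free games whose objective is given by a nondeterministic automaton are 2EXPTIME-complete [9, 11]. There the automaton can inspect the order of events. Our lower bound needs only the *set* of visited nodes. In the other direction, our upper bound puts the games of [9] in PSPACE when the specification is closed under subwords. To our knowledge, earlier results place recursive coverage games, returning or not, only between PSPACE and 2EXPTIME.

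Three of our ingredients have precedents. Summarizing a pumped recursion by its alphabet is familiar from Courcelle's construction of subword closures of context-free languages [7], where there is no opponent. That short subwords can carry exponentially many bits underlies the bounds on Simon's congruence in [10]. Our tester for the restart case follows the greedy principle of [5] and of Cohen [6].

## 3 Preliminaries

We write $|\alpha|$ for the length of a word $\alpha$. A *subword* of $\alpha$ is obtained by deleting letters, not necessarily adjacent ones.

**Definition 1.** *(Recursive game graph) A recursive game graph $G$ has a finite node set $V$, partitioned into tester nodes, SUT nodes, call nodes, and return nodes. Every tester node and every SUT node has a nonempty set of successors. Every call node $v$ has an entry $e(v)\in V$ and a continuation $k(v)\in V$. There is a gain function $\nu:V\to\mathbb N$, given in binary.* ∎

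Throughout, $n=|V|$ and $\nu(S)=\sum_{v\in S}\nu(v)$. We call $\nu$ *constant* if it is 1 everywhere.

**Definition 2.** *(Stacks and plays) A stack is a word over $V$, with its top on the left. Its height is its length. A move from $v\alpha$ executes $v$ and leads to*

- *$u\alpha$, for a successor $u$ chosen by the owner of $v$, if $v$ is a tester or SUT node;*
- *$e(v)k(v)\alpha$, if $v$ is a call node;*
- *$\alpha$, if $v$ is a return node.*

*A play is a sequence of moves that is infinite or ends with the empty stack. It covers the nodes that it executes.* ∎

A *strategy* chooses the moves of a player as a function of the play so far. Both players have perfect information. An *abort node* is a tester node whose only successor is itself.

**Definition 3.** *(Returning graphs) $G$ is returning if, for every $v\in V$, the tester can force the empty stack from the one-letter stack $v$.* ∎

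A returning graph may have infinite plays and unbounded recursion. We require only that the tester is able to end them.

## 4 Recursive node coverage game

**Definition 4.** *(Recursive NC-game) A recursive NC-game $\langle G,r\rangle$ starts with the stack $r\in V$. The gain of a play is $\nu(S)$, where $S$ is the set of nodes it covers. The MCG, written $\mathsf{mcg}(r)$, is the greatest gain that a tester strategy guarantees. A strategy that guarantees it is optimal.* ∎

**Definition 5.** *(MCG decision problem) Given $\langle G,r\rangle$ and $c\in\mathbb N$, decide whether $\mathsf{mcg}(r)\le c$.* ∎

The games of [13] are those without call and return nodes. They can be made returning without changing the MCG: using nodes of gain 0, let the tester quit after each move. Propositions and branches can be counted by calling a one-node procedure for each of them.

To see why log-consistency fails, let $a,b,c,d$ be one-node procedures with gains $1,1,4,3$, and let all other nodes have gain 0. The main procedure calls $P$, lets the tester call $c$ or $d$, and calls $P$ again. In $P$, the SUT either calls $c$ or yields to the tester, who then calls $a$ or $b$. She can limit the gain to 5: she yields the first time, and calls $c$ the second time exactly if the tester has called it. Always yielding concedes 6, and always calling $c$ concedes 7.

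Our upper bound applies to more general objectives.

**Definition 6.** *(Monotone criterion) A monotone criterion consists of a nonempty finite set $R$ of requirements, an initial set $S_0\subseteq R$, an upward-closed family $\Phi\subseteq 2^R$, and a map $S\mapsto S\cdot v$ on $2^R$ for each node $v$. We require that $S\subseteq S\cdot v$, and that $S\subseteq S'$ implies $S\cdot v\subseteq S'\cdot v$. The maps and $\Phi$ are given by Boolean circuits with $|R|$ inputs. Executing $v$ replaces the current set $S$ by $S\cdot v$. The tester wins if the current set is ever in $\Phi$.* ∎

*Node coverage* is the case $R=V$, $S_0=\emptyset$, and $S\cdot v=S\cup\{v\}$. Other examples are hit counts with unary thresholds, and the requirement that many of a given list of event sequences occur as subwords of the play.

## 5 Complexity of the MCG decision problem

**Theorem 1.** *For returning graphs, the MCG decision problem is PSPACE-complete, for both constant and general $\nu$. Deciding whether the tester wins a returning graph with a given monotone criterion is also PSPACE-complete.*

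**Theorem 2.** *In a recursive NC-game on a returning graph with $n$ nodes, the tester has an optimal strategy under which the stack height never exceeds $2n^5$.*

**Theorem 3.** *For arbitrary recursive game graphs, the MCG decision problem is 2EXPTIME-complete, for both constant and general $\nu$. So is deciding whether the tester can cover a given set of nodes. Hardness holds for graphs with one abort node that become returning when this node is made a return node. There are such graphs of size polynomial in $s$ on which every optimal strategy has a play of height at least $2^{2^s}$.*

We give the ideas here and the proofs in Appendix A.

### 5.1 Hardness

PSPACE-hardness is easy, because a shared procedure behaves like a proposition.

For 2EXPTIME-hardness, the SUT writes a computation of an alternating exponential-space machine on the stack. The tester may stop her and try to exhibit an error while the stack unwinds. The difficulty is that procedures return nothing. The only memory that survives a return is the covered set, and this set can only grow. In particular, the tester cannot compare a stored address with one written address after another, since he cannot clear the result of a comparison.

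The abort node lets him *assert* that certain nodes are already covered. With assertions he can prove that a short word is a subword of a top segment of the stack. We lay out the computation so that such subwords give random access to it. For example, in

$$x_0\ z_1\ x_1\ z_2\ x_2\ z_1\ x_3,$$

the word $z_2\,x\,z_1$ is a subword exactly if the cell letter $x$ equals $x_2$. With marks $z_1,\dots,z_m$, a subword of length $m+1$ reads any one of $2^m$ cells.

One bit of return value can replace the abort node, since an error value can be passed down the stack. Theorem 1 therefore depends on the absence of return values.

### 5.2 Inclusion in PSPACE

In a returning graph, an additional pending call never harms the tester, because he can dispose of it. Many pending calls to the same procedures also have a limited benefit. He can use each of them to force something new, until the SUT can answer all these procedures without conceding anything. Further calls are then worthless.

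Now fix the covered set, and consider the nodes from which the tester wins on top of a stack $\beta$. This set of nodes grows with $\beta$, so it changes at most $n$ times. Between two changes, he can always quickly cover something new or push a continuation that is not yet abundant on the stack. For node coverage, this bounds the height. For general monotone criteria, it gives a recursive algorithm of polynomial depth.

The same algorithm handles every graph if only tests that return normally count.

**Corollary 1.** *For arbitrary recursive game graphs and monotone criteria, deciding whether the tester can force both a win and the empty stack is PSPACE-complete. Consequently, context-free inclusion games [9] are in PSPACE when the specification automaton accepts a subword-closed language.*

### 5.3 Allowing restarts

In the game *with restart*, the tester may replace the stack by $r$ at any time, including after the stack has become empty. Coverage accumulates over all runs. The stack then has no lasting value, and the SUT only has to choose a cheapest set of nodes within which she can keep every run.

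**Theorem 4.** *With restart, the MCG decision problem for recursive game graphs is NP-complete, for both constant and general $\nu$. The tester can attain the MCG with at most $n$ restarts and polynomial time per move.*

## 6 Conclusion

For returning programs, unbounded recursion adds nothing to the complexity that shared procedures already cause, and a polynomial unfolding gives the exact MCG. One abort node raises the complexity to 2EXPTIME, while restarts bring it down to NP. We have not tried to optimize the exponent in Theorem 2. Our lower bound in Theorem 3 concerns a threshold or a prescribed set of nodes. We leave open the special case in which every node of the graph must be covered.

# APPENDICES

## A Full proofs for the complexity of MCG

We begin with a standard lemma on single reachability objectives. We then prove the lower bounds, followed by the upper bounds.

### A.1 Forcing a visit or a return

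For $Q\subseteq V$, let $L_Q$ and $D_Q$ be the least sets satisfying the following rules.

- $V\setminus Q\subseteq L_Q\subseteq D_Q$, and $D_Q$ contains all return nodes.
- Each of the two sets contains every tester node with a successor in that set, and every SUT node with all its successors in that set.
- A call node $v$ is in $L_Q$ if $e(v)\in L_Q$. If $e(v)\in D_Q$, then $v$ is in each of the two sets that contains $k(v)$.

Both sets are computable in polynomial time.

**Lemma 1.** *Consider plays from the one-letter stack $v$.*

*(a) If $v\in L_Q$, the tester can force the execution of a node outside $Q$. If $v\in D_Q$, he can force either this or the empty stack. Until then, the height is at most $3n$, and he needs polynomial time per move.*

*(b) If $v\notin L_Q$, the SUT can ensure that only nodes of $Q$ are executed. If $v\notin D_Q$, she can also ensure that the stack never becomes empty.*

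*Proof.* (a) Number the at most $2n$ membership facts in the order of their derivation. The tester follows the rule that derived the current fact, and stores the relevant fact with each stack entry. By induction, the strategy for the $i$-th fact succeeds within height $i+1\le 3n$.

(b) Call a stack *safe* if it has no prefix in $D_Q^*L_Q$. The top $u$ of a safe stack is in $Q$. We show that the SUT can preserve safety.

Suppose that $u\notin D_Q$. Then $u$ is not a return node. At a tester or SUT node, she can ensure that the next top is outside $D_Q$. At a call node, $e(u)\notin L_Q$, and $e(u)$ or $k(u)$ is outside $D_Q$.

Suppose that $u\in D_Q\setminus L_Q$. Then the stack below $u$ is safe, which settles the case of a return node. At a tester or SUT node, she can ensure that the next top is outside $L_Q$. At a call node, $e(u)\notin L_Q$, and either $e(u)\notin D_Q$ or $k(u)\notin L_Q$.

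In each case the next stack is safe. If the old stack contains a node outside $D_Q$, so does the new one. ∎

Since $L_V=\emptyset$, the set $D_V$ consists of the nodes from which the tester can force the empty stack. Thus $G$ is returning exactly if $D_V=V$.

### A.2 PSPACE-hardness

In both reductions, the tester has to cover a nonempty set $T$ of *targets*. Each target is a return node that is reached only as the entry of a call. For $F\subseteq T$, we write $\mathsf{set}(F)$ for a chain of call nodes that calls each member of $F$.

Such an objective can be expressed with constant $\nu$. Replace each target by a path of $n$ nodes that ends in a return node. There are fewer than $n$ other nodes, so a play covers at least $|T|n$ nodes exactly if it calls every target. PSPACE and 2EXPTIME are closed under complement, so it suffices to prove hardness of covering $T$.

**Lemma 2.** *Covering $T$ is PSPACE-hard, even if every play from every node is finite.*

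*Proof.* We adapt the reduction of [5, 8]. Take a quantified Boolean formula in prenex conjunctive normal form, with one target per clause. The variables are assigned in order, existential ones by the tester and universal ones by the SUT. Each choice is followed by $\mathsf{set}(F)$, where $F$ is the set of clauses that it satisfies. The program then returns. The tester can force coverage of $T$ exactly if the formula is true. ∎

### A.3 2EXPTIME-completeness

For the upper bound, store the covered set in the control state. This gives a pushdown reachability game of exponential size, and pushdown games can be solved in exponential time [12].

For the lower bound we use an intermediate game. A *writing game* is a finite two-player game graph with an initial node and no dead ends. Some edges write a letter of an alphabet $\Sigma$, and every cycle contains such an edge. The *record* of a play prefix is the word written so far, with the most recent letter first.

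A *check* consists of a stop set $K\subseteq\Sigma$ and a sequence of *slots* $X_1,\dots,X_\ell\subseteq\Sigma$. A slot may carry a condition $a_j=0$ or $a_j=1$ on a vector $a\in\{0,1\}^m$. At least one slot has no condition. A slot is *active* under $a$ unless it has a condition that $a$ violates.

A record *triggers* the check if, for some $a$, its longest prefix without letters of $K$ has a subword that matches the active slots in order, one letter per slot.

**Lemma 3.** *Suppose we are given a writing game and a list of checks, one of which has an empty stop set. We can construct in polynomial time a recursive game graph in which the tester can force coverage of $T$ exactly if he can force a triggering record in the writing game. The graph has one abort node, and it becomes returning if this node is made a return node.*

*Proof.* For each check $\tau$ with $\ell$ slots, we use targets $q^\tau_0,\dots,q^\tau_\ell$ and $o^\tau_1,\dots,o^\tau_\ell$. The first group records the progress of a match, and the second records inactive slots. There is one further target $g$.

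For $F\subseteq T\setminus\{g\}$, the gadget $\mathsf{assert}(F)$ is an SUT node. She either lets the play continue or *challenges*. A challenge executes $\mathsf{set}(T\setminus F)$ and moves to the abort node. We call the assertion *true* if $F$ is already covered. Challenging a true assertion covers $T$. Challenging a false one leaves a target uncovered forever.

The program has three parts.

*Writing.* We copy the writing game. An edge from $u$ to $u'$ that writes $x$ is redirected to a new call node. Its continuation is a node $b_x$. Its entry is a new tester node with the successors $u'$ and $\mathsf{stop}$. Thus, when the record is $x_1\cdots x_N$, the stack below the top is $b_{x_1}\cdots b_{x_N}$.

*Stopping.* At $\mathsf{stop}$, the tester picks a check $\tau$ and executes $\mathsf{set}(\{q^\tau_0\})$. For $j=1,\dots,m$, he picks $a_j$, and the program calls $o^\tau_i$ for each slot $i$ whose condition this choice violates. A return node follows.

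*Unwinding.* At $b_x$, the tester picks a check $\tau$ whose stop set does not contain $x$, and one of the following options.

1. He executes $\mathsf{assert}(\{q^\tau_0\})$ and returns.
2. He picks $0\le i'<i\le\ell$ with $x\in X_i$, and executes
$$\mathsf{assert}\big(\{q^\tau_{i'}\}\cup\{o^\tau_t: i'<t<i\}\big);\quad \mathsf{set}(\{q^\tau_i\}).$$
He then returns, either at once or after executing
$$\mathsf{assert}\big(\{o^\tau_t:i<t\le\ell\}\big);\quad\mathsf{set}(T).$$

Suppose that the tester can force a triggering record. He stops as soon as one is written, and picks the corresponding $\tau$ and $a$. He uses option 2 at the matched letters and option 1 at the others. At the last matched letter he proceeds to $\mathsf{set}(T)$. All his assertions are true, so $T$ is covered whether or not the SUT challenges.

Otherwise, by determinacy of reachability games, the SUT has a strategy that avoids triggering records. She follows it, and challenges exactly the false assertions. A play that covers $T$ must cover $g$, so it must reach $\mathsf{set}(T)$ after true assertions only.

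Let $\tau$ and $a$ be the choices made at $\mathsf{stop}$ in such a play. Each option begins by asserting a $q$-target of its own check. By induction, every option used belongs to $\tau$. Hence no letter unwound so far is in the stop set of $\tau$.

Now trace the uses of option 2 backwards, from the last one to $q^\tau_0$. This gives an increasing sequence of slots, matched in order to distinct letters of the record. All slots missing from the sequence are inactive under $a$. So the record triggers $\tau$, a contradiction.

Finally, make the abort node a return node. The stopping and unwinding parts are acyclic and return. From the writing part, a letter is eventually written, and the tester can then stop. The graph is therefore returning. ∎

We next describe the layout of the stack. The alphabet consists of *cells* and of *marks* $z_1,\dots,z_m,\#_0,\#_1$. The *level* of $z_j$ is $j$, and the level of $\#_0$ and $\#_1$ is $m+1$.

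A *block of order 0* is a cell. A *block of order $j$* is a word $B_0z_jB_1$, where $B_0$ and $B_1$ are blocks of order $j-1$. Each cell of a block of order $m$ has an *address* $a\in\{0,1\}^m$, where $a_j$ tells which half contains it at order $j$. For a cell letter $x$, define $p_0(a,x)=x$ and

$$p_j(a,x)=\begin{cases}p_{j-1}(a,x)\,z_j&\text{if }a_j=0,\\ z_j\,p_{j-1}(a,x)&\text{if }a_j=1.\end{cases}$$

**Lemma 4.** *The word $p_m(a,x)$ is a subword of a block of order $m$ exactly if the cell at address $a$ is $x$.*

*Proof.* We use induction on $m$. The case $m=0$ is immediate. The mark $z_m$ occurs only once in $B_0z_mB_1$. Hence $p_m(a,x)$ is a subword of this block exactly if $p_{m-1}(a,x)$ is a subword of $B_{a_m}$. ∎

The word $p_m(a,x)$ is described by $2m+1$ singleton slots. These are $z_m,\dots,z_1$ with the conditions $a_j=1$, then $x$, and then $z_1,\dots,z_m$ with the conditions $a_j=0$.

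**Lemma 5.** *Deciding whether the tester can force a triggering record is 2EXPTIME-hard.*

*Proof.* Every language in 2EXPTIME is accepted by an alternating Turing machine $M$ in exponential space [4]. On input $w$, its configurations are words of length $2^m$, where $m$ is polynomial in $|w|$.

We use the usual normal form. Existential and universal steps alternate, starting with an existential one. Each configuration has two successors, indexed by $d\in\{0,1\}$, and halting configurations repeat. Symbol $i$ of successor $d$ is $f_d(c_{i-1},c_i,c_{i+1})$, with a boundary symbol beyond both ends. The machine accepts exactly if the existential player can force an accepting state.

*The writing game.* A cell is a pair of symbols, called *current* and *promised*. The game writes rows $t=0,1,\dots$. Before row $t$, a value $d$ is chosen, by the tester if $t$ is even and by the SUT otherwise. Then $\#_{t\bmod2}$ is written.

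The SUT now writes cells, with one mark $z_j$ of her choice between consecutive cells. She announces the current symbols one position ahead, and announcing the boundary symbol ends the row. The game graph remembers three symbols and computes the promised symbols by $f_d$. In row 0, it forces the current symbols to follow the initial configuration, padded with blanks. This graph has polynomial size. It does not enforce the length of a row or the relation between rows.

*The checks.* Let $H_j$ be the set of marks of level greater than $j$.

| Type | Parameters | Slots | Stop set |
|---|---|---|---|
| 1 | $1\le j\le m$ | $\{z_j\},\{z_j\}$ | $H_j$ |
| 2 | $1\le j\le m$ | $H_j,H_j$ | $\{z_j\}$ |
| 3 | $b\in\{0,1\}$, cells $x,y$ with $\mathrm{current}(x)\ne\mathrm{promised}(y)$ | those of $p_m(a,x)\,\#_b\,p_m(a,y)$ | $\{\#_{1-b}\}$ |
| 4 | none | one slot: the cells whose current symbol contains an accepting state | $\emptyset$ |

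*Types 1 and 2 enforce the layout.* Number the marks $0,1,2,\dots$ in the order of writing. Call mark $i$ *correct* if its level is the greatest $j\le m+1$ such that $2^{j-1}$ divides $i$. Mark 0 is correct.

Suppose that marks $0,\dots,i$ are correct, and let $j\le m$. The marks of level at least $j$ alternate between $H_j$ and $z_j$. So no check of type 1 or 2 is triggered. Moreover, the most recent of these marks is $z_j$ exactly if bit $j$ of $i$ is 1, where bit 1 is the least significant.

The correct level $\lambda$ of mark $i+1$ is the position of the lowest 0 among the lowest $m$ bits of $i$, or $m+1$ if there is none. Suppose that the mark has level $\lambda'\ne\lambda$. If $\lambda'<\lambda$, then bit $\lambda'$ of $i$ is 1, and type 1 is triggered with $j=\lambda'$. If $\lambda'>\lambda$, then bit $\lambda$ of $i$ is 0, and type 2 is triggered with $j=\lambda$.

So the first incorrect mark triggers a check. While all marks are correct, each completed row is a block of order $m$. Its reversal, which appears in the record, is also a block. A given tape position has the same address in all reversed rows.

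*If $M$ accepts, the tester wins.* He chooses his values $d$ according to an accepting strategy. We may assume that all marks are correct.

Consider the moment when the $2^m$-th cell of a row $t\ge1$ is written. With $b=t\bmod2$, the record begins with $B\,\#_b\,B'\,\#_{1-b}$, where $B$ and $B'$ are the reversed rows $t$ and $t-1$. If a current symbol of $B$ differs from the promised symbol at the same address of $B'$, Lemma 4 shows that type 3 is triggered. If this never happens, the rows form a computation of $M$. An accepting state is then eventually written, which triggers type 4.

*If $M$ does not accept, the SUT wins.* She writes the true computation with correct marks, and chooses her values $d$ so as to avoid acceptance. Types 1, 2, and 4 are never triggered.

During row $t\ge1$, the record begins with $u\,\#_b\,B'\,\#_{1-b}$, where $u$ is a suffix of the reversed row $B$ that she is writing. A check of type 3 with parameter $1-b$ sees only $u$, and fails for lack of a separator. A check with parameter $b$ needs $p_m(a,x)$ as a subword of $u$, hence of $B$, and $p_m(a,y)$ as a subword of $B'$. By Lemma 4, $x$ and $y$ are then the cells at address $a$. This gives $\mathrm{current}(x)=\mathrm{promised}(y)$, which the check excludes. During row 0, nothing follows $\#_0$ in the record, so type 3 fails as well. ∎

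*Proof of Theorem 3.* Lemmas 3 and 5 give hardness, and the upper bound was shown above.

For the height, take a deterministic exponential-space machine that accepts $1^s$ after at least $2^{2^s}$ steps. An optimal tester covers $T$ in the resulting game. Let the SUT write the true computation and challenge exactly the false assertions. By the two proofs above, the tester covers $T$ only if he stops after an accepting state has been written. The height is then at least $2^{2^s}$. ∎

### A.4 Erasing and absorption

From here through Lemma 10, $G$ is returning and a monotone criterion is fixed. Let $h=|R|$. A *position* $(S,\alpha)$ consists of the current set and the stack. It is *winning* if the tester wins from it.

In the *erasing game*, the tester has an additional option. Before any move, he may erase the top of the stack without executing it.

**Lemma 6.** *If the tester wins the erasing game from $(S,\alpha)$ within height $H$, he wins the ordinary game from $(S',\alpha)$ within height $H+3n$, for every $S'\supseteq S$. Consequently, if $(S,\alpha)$ is winning, $S\subseteq S'$, and $\alpha$ is a subword of $\alpha'$, then $(S',\alpha')$ is winning.*

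*Proof.* He simulates each erasure by forcing a return, using Lemma 1(a) with $Q=V$. By Definition 6, the real set always contains the simulated one. As $\Phi$ is upward closed, he wins. For the second claim, he erases each additional letter of $\alpha'$ when it comes to the top. ∎

Write $\beta\sqsubseteq\theta$ if, for all sets $S$ and words $\eta$, the position $(S,\eta\theta)$ is winning whenever $(S,\eta\beta)$ is. This relation is transitive and is preserved by prepending a word to both sides. By Lemma 6, it contains the subword order.

To prove $\beta\sqsubseteq\theta$, it suffices to consider empty $\eta$ and all $S$. Indeed, the tester can follow a winning strategy for $(S,\eta\beta)$ until $\eta$ has been consumed, and then change strategy.

A node $v$ is *quiet* at $S$ if $S\cdot v=S$, and *loud* otherwise. It is *spent* at $S$ if, from the stack $v$, the SUT can ensure that only nodes quiet at $S$ are executed. If $v$ is not spent, Lemma 1 lets the tester force a strict increase of $S$ from the stack $v$.

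For $A\subseteq V$, a word is *$A$-rich* if it is a concatenation of $h$ words that each contain every letter of $A$.

**Lemma 7.** *(Absorption) Suppose that*

*(i) $\delta$ is $A$-rich, or*

*(ii) the criterion is node coverage, and every letter of $A$ occurs at least $n$ times in $\delta$.*

*Then $\gamma\beta\sqsubseteq\delta\beta$ for all $\gamma\in A^*$ and all $\beta$.*

*Proof.* Let $(S,\gamma\beta)$ be winning. We play the erasing game from $(S,\delta\beta)$. The tester handles the letters of $\delta$ in turn. If a letter is spent at the current set, he erases it. Otherwise he uses it to force an increase, and erases what remains of that call.

We claim that he reaches a set $S'\supseteq S$ at which all letters of $A$ are spent, without touching $\beta$.

In case (i), suppose that one of the $h$ factors leaves the set unchanged. Then all letters of $A$ are spent at that set. If there is no such factor, the set has become $R$, at which all nodes are spent.

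In case (ii), a spent node stays spent when the set grows. A letter of $A$ that is not spent at the end would have caused $n$ increases. The final set would then be $V$, at which all nodes are spent. This proves the claim.

The tester erases the rest of $\delta$ and reaches $(S',\beta)$. It remains to show that this position is winning, which is clear if $S'\in\Phi$. Otherwise, take a winning strategy from $(S',\gamma\beta)$ in the ordinary game. It exists by Lemma 6. Against it, the SUT can execute only quiet nodes for as long as $\gamma$ has not been consumed. The play must therefore reach $(S',\beta)$, and so this position is winning. ∎

### A.5 The descent game

Fix $S\notin\Phi$. The terms quiet and loud now refer to $S$. The following game describes the play up to the next increase of $S$, and it never pops the stack.

**Definition 7.** *(Descent game) A position is a pair $(v,\beta)$ of a node and a word, called the context.*

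- *If $v$ is loud, the game ends. The tester wins exactly if $(S,v\beta)$ is winning.*
- *If $v$ is a quiet return node, he loses.*
- *If $v$ is a quiet tester or SUT node, its owner moves to $(u,\beta)$ for a successor $u$.*
- *If $v$ is a quiet call node, the tester either skips to $(k(v),\beta)$ or descends to $(e(v),k(v)\beta)$. A descent pushes $k(v)$.*

*The tester loses infinite plays. We write $U(\beta)$ for the set of nodes $v$ such that he wins from $(v,\beta)$.* ∎

The available moves do not depend on the context. Hence

$$\beta\sqsubseteq\theta\quad\text{implies}\quad U(\beta)\subseteq U(\theta).\tag{1}$$

**Lemma 8.** *The position $(S,\alpha)$ is winning exactly if $\alpha$ has a suffix $v\beta$ with $v\in U(\beta)$.*

*Proof.* Given such a suffix, the tester erases everything above it and follows his strategy for the descent game. He implements a skip by executing the call and erasing its entry. By Lemma 6, $(S,\alpha)$ is winning.

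For the converse, call such a suffix *good*. The game is finitely branching, so from a winning position the tester can win within a bounded number of moves. We use induction on the least such bound. Since $S\notin\Phi$, we have $\alpha=v\beta$ for some node $v$.

If $v$ is loud, then $\alpha$ itself is good. If $\beta$ has a good suffix, we are also done. Assume that neither holds, and apply the induction hypothesis after the first move of a fastest winning strategy.

- If $v$ is a return node, then $\beta$ has a good suffix, which we excluded.
- If $v$ is a tester node, then $u\beta$ is good for some successor $u$.
- If $v$ is an SUT node, then $u\beta$ is good for every successor $u$.
- If $v$ is a call node, then $e(v)k(v)\beta$ or $k(v)\beta$ is good.

In each of the last three cases, $v\in U(\beta)$. ∎

For $A\subseteq V$, let $G_A$ be the finite game graph on $V$ that has the moves of the descent game, except that a descent is allowed only if it pushes a letter of $A$. Contexts are ignored.

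**Lemma 9.** *Let $u\in U(\beta)$, and suppose that $\gamma\beta\sqsubseteq\theta$ for all $\gamma\in A^*$. From $u$ in $G_A$, the tester can force, in fewer than $n$ moves, a node $v$ such that*

*(E1) $v$ is loud and $(S,v\theta)$ is winning, or*

*(E2) $v$ is a quiet call node, $k(v)\notin A$, and $e(v)\in U(k(v)\theta)$.*

*Proof.* He follows a winning strategy from $(u,\beta)$ until the descent game ends or the strategy is about to push a letter outside $A$. This happens after finitely many moves, at a position $(v,\gamma\beta)$ with $\gamma\in A^*$. In the first case, $(S,v\gamma\beta)$ is winning, which gives (E1). In the second, $e(v)\in U(k(v)\gamma\beta)$, which gives (E2) by (1).

Conditions (E1) and (E2) define a set of nodes that does not depend on $\gamma$. So he wins a reachability game on $n$ nodes, and he can do so in fewer than $n$ moves. ∎

### A.6 Polynomial stack height

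*Proof of Theorem 2.* Use node coverage with $\Phi=\{S:\nu(S)\ge\mathsf{mcg}(r)\}$. We describe a strategy in the erasing game. It consists of at most $n$ *phases*. A phase starts at a winning position $(S,\alpha)$ with $S\notin\Phi$, and ends at a winning position with a larger set.

By Lemma 8, the tester can erase down to a stack $u\beta$ with $u\in U(\beta)$. He then plays the descent game in *epochs*. Each epoch has a fixed base, which is $\beta$ for the first one, and consists of *rounds*. A round in an epoch with base $\beta$ starts at a position $(u,\delta\beta)$ with $u\in U(\beta)$. In the first round, $\delta$ is empty.

In a round, let $A$ be the set of letters that occur at least $n$ times in $\delta$. By Lemma 7(ii), we may apply Lemma 9 with $\theta=\delta\beta$. The tester reaches a position $(v,\gamma\delta\beta)$ with $|\gamma|<n$. There are two cases.

- In case (E1), the position $(S,v\gamma\delta\beta)$ is winning by Lemma 6. The node $v$ is executed, with a winning choice if he owns it. This ends the phase.
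- In case (E2), he descends. The new context is $\beta'=k(v)\gamma\delta\beta$, and $e(v)\in U(\beta')$ by (1). If $e(v)\in U(\beta)$, the next round of the epoch begins. Otherwise a new epoch begins with base $\beta'$.

When a new epoch begins, $U(\beta')\supsetneq U(\beta)$. These sets are nonempty, so a phase has at most $n$ epochs.

A round that ends with (E2) pushes a letter that occurred fewer than $n$ times in $\delta$. Hence an epoch has at most $n^2$ such rounds, each with at most $n$ pushes. Only one round of the phase ends with (E1). So a phase makes at most $n^4+n-1$ pushes. A skip, or the execution of the final node, needs at most one more stack entry.

The height in the erasing game is therefore at most $1+n(n^4+n)$. Once $\Phi$ is reached, the tester erases the whole stack. With the simulation of Lemma 6, the real height is at most $n^5+n^2+3n+1$. This is at most $2n^5$ for $n\ge2$. A returning graph with $n=1$ is a single return node. ∎

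### A.7 Inclusion in PSPACE

We return to arbitrary monotone criteria, with $S\notin\Phi$ fixed. For $A\subseteq V$, let $w_A$ list the letters of $A$ once each, and put $\beta_A=w_A^{\,h}\beta$.

We define approximations $U_j(\beta)$, starting with $U_0(\beta)=\emptyset$. Let $U_{j+1}(\beta)$ be the union of all sets $X\subseteq V$ with the following property. For every $A\subseteq V$ and every $u\in X$, the tester can force from $u$ in $G_A$ a node $v$ such that

- $v$ is loud and $(S,v\beta_A)$ is winning, or
- $v$ is a quiet call node, $k(v)\notin A$, and $e(v)\in X\cup U_j(k(v)\beta_A)$.

**Lemma 10.** *$U_{n+1}(\beta)=U(\beta)$ for every $\beta$.*

*Proof.* We first show $U_j(\beta)\subseteq U(\beta)$ for all $\beta$, by induction on $j$. Let $X$ have the property that defines $U_{j+1}(\beta)$.

The tester plays the descent game in rounds, each starting at a position $(u,\delta\beta)$ with $u\in X$. He cycles through all sets $A\subseteq V$. He plays a round for $A$ if the current $\delta$ is $A$-rich, and passes over $A$ otherwise. Every word is $\emptyset$-rich, so there is always a next round.

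In a round for $A$, he uses his strategy in $G_A$ and reaches some $(v,\gamma\delta\beta)$. By Lemmas 7(i) and 6,

$$\beta_A\sqsubseteq\delta\beta\sqsubseteq\gamma\delta\beta.$$

If $v$ is loud, he has therefore won. If $e(v)\in U_j(k(v)\beta_A)$, he descends and wins by the induction hypothesis and (1). Otherwise $e(v)\in X$. He descends, pushing a letter outside $A$, and starts the next round.

Suppose that there are infinitely many rounds. Let $A_\infty$ be the set of letters that are pushed infinitely often. From some point on, $\delta$ is $A_\infty$-rich. So infinitely many rounds are played for $A_\infty$, and each pushes a letter outside $A_\infty$. This is a contradiction. Hence $X\subseteq U(\beta)$.

For the other inclusion, we show by induction on $j$ that

$$|V\setminus U(\beta)|\le j\quad\text{implies}\quad U(\beta)\subseteq U_{j+1}(\beta).$$

Take $X=U(\beta)$ and any $A$. By Lemma 7(i), Lemma 9 applies with $\theta=\beta_A$. A node satisfying (E1) is as required, and so is a node satisfying (E2) with $e(v)\in X$.

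Suppose that (E2) holds with $e(v)\notin X$. Then $U(k(v)\beta_A)\supsetneq X$ by (1). Hence $j\ge1$, and the induction hypothesis gives $e(v)\in U_j(k(v)\beta_A)$. Thus $X$ has the defining property. Taking $j=n$ completes the proof. ∎

*Proof of Theorem 1.* Hardness follows from Lemma 2. For the upper bound, we decide recursively whether a position $(S,\alpha)$ is winning.

If $S\in\Phi$, the answer is yes. Otherwise, by Lemmas 8 and 10, we test whether $v\in U_{n+1}(\beta)$ for some suffix $v\beta$ of $\alpha$. To compute $U_{j+1}(\beta)$, we enumerate $X$ and $A$, reusing space, and solve a reachability game on $n$ nodes. Determining its goal nodes requires two kinds of recursive calls.

- We compute $U_j(k(v)\beta_A)$ for the same $S$.
- We decide whether $(S,v\beta_A)$ is winning for a loud node $v$. This reduces to the successor positions, whose set $S\cdot v$ is strictly larger.

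Along a branch of the recursion, $S$ grows at most $h$ times. In between, the index decreases at most $n+1$ times. The depth is therefore $O(hn)$. Each level lengthens the word by $O(hn)$ and stores polynomially many bits. The algorithm runs in polynomial space.

For the MCG decision problem, we run it on $(\emptyset,r)$ with $\Phi=\{S:\nu(S)>c\}$ and negate the answer. ∎

*Proof of Corollary 1.* By Lemma 1(b), the tester cannot force the empty stack once the stack contains a node outside $D_V$. If $r\notin D_V$, the answer is no. Otherwise, restrict $G$ to $D_V$. An SUT node in $D_V$ has all its successors in $D_V$, and a call node in $D_V$ has its entry and continuation there. The restriction thus removes only losing choices of the tester. The restricted graph is returning, so he can empty the stack after reaching $\Phi$. Theorem 1 gives the upper bound, and Lemma 2 gives hardness.

In a context-free inclusion game, the owner of the leftmost nonterminal chooses a rule. The refuter wins if a terminal word outside the language of a given nondeterministic automaton is derived. Let him be the tester. Represent nonterminals by tester or SUT nodes, right-hand sides by chains of calls followed by a return, and terminals by return nodes.

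If the language is subword-closed, adding an $\varepsilon$-transition parallel to each transition does not change it. The $\varepsilon$-closed set of reachable states then shrinks as letters are read, and it is updated monotonically. Its complement therefore defines a monotone criterion, with $\Phi$ consisting of the sets that contain all accepting states. ∎

### A.8 Restart

*Proof of Theorem 4.* We show that the MCG with restart equals

$$\mu=\min\{\nu(Q):Q\subseteq V,\ r\notin L_Q\}.$$

Let $Q$ attain the minimum. The SUT uses the strategy of Lemma 1(b) afresh after every restart. Only nodes of $Q$ are covered, so the gain is at most $\mu$.

The tester proceeds as follows. While the covered set $S$ satisfies $r\in L_S$, he restarts and forces a node outside $S$ by Lemma 1(a). After at most $n$ repetitions, $r\notin L_S$, and so $\nu(S)\ge\mu$. This strategy needs polynomial time per move and does not use the value of $\mu$.

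To verify $\mu\le c$, guess $Q$ and compute $L_Q$. Hence the problem is in NP. It is NP-hard already for constant $\nu$ and graphs without call and return nodes [13, Theorem 2]. ∎
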